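# Weak Coresets for Maximizing the Multiclass Matthews Correlation Coefficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-decomposable multiclass measures can be optimized efficiently when they are concave or are ratios of linear functions. The multiclass Matthews Correlation Coefficient (MCC) is neither, and the general method that covers it takes time exponential in the number of classes. We determine the complexity of maximizing it. The problem is NP-hard even when the class probabilities are known, but it has a polynomial-time approximation scheme. If the best score is at least $\gamma$, weak coresets built by stratified uniform sampling give a $(1-\epsilon)$-optimal classifier in
$$\big(\gamma(1-\gamma)\big)^{-O\left((1-\gamma)^2/\epsilon\right)}$$
passes over the data, for every $\epsilon\le(1-\gamma)^2$. This bound depends neither on the number of classes nor on their imbalance. Under Gap-ETH, its exponent is optimal up to an absolute constant for every $\gamma\in(0,1)$.

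## 1 Introduction

A classifier is often built in two steps. One first estimates class probabilities, and then turns them into predictions that score well on the measure to be reported. For accuracy, the second step just picks the most likely class. For a non-decomposable measure, the best prediction at one point depends on the predictions at all the others.

With two classes, searching for one threshold usually suffices. With $K$ classes, the corresponding search is exponential in $K$. Narasimhan et al. (2022) ask how to design consistent algorithms for general functions of the confusion matrix, and give efficient ones for concave measures and for ratios of linear functions. The multiclass MCC (Gorodkin 2004), a standard score for imbalanced data, belongs to neither family. To our knowledge, neither an approximation scheme polynomial in $K$ nor a hardness result was known for it.

We settle this case. For binary $F_1$ and MCC, Malaviya, Dasgupta, and Chhaya (2024) showed that no small summary is accurate for every classifier, while a stratified uniform sample is accurate for the good ones. One step of our algorithm borrows their stratified sampling. The obstacle to maximizing MCC is a single quadratic term in the histogram of predicted labels. For a near-optimal classifier, we show that the unknown part of this histogram can be replaced by a few weighted labels, drawn uniformly from one stratum of the data.

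For $0<\gamma<1$ and $0<\epsilon\le(1-\gamma)^2$, define
$$T(\gamma,\epsilon)=\big(\gamma(1-\gamma)\big)^{-(1-\gamma)^2/\epsilon}.$$
The restriction on $\epsilon$ is harmless, since a lower bound $\gamma$ on the score can always be decreased. We make three contributions.

1. We prove that maximizing MCC is NP-hard. Under Gap-ETH, a $(1-\epsilon)$-approximation needs time $T(\gamma,\epsilon)^{\Omega(1)}$ on instances with optimum at least $\gamma$.
2. We construct weak coresets of size $O((1-\gamma)^2/\epsilon)$. They give a matching algorithm with $T(\gamma,\epsilon)^{O(1)}$ passes, and a learning algorithm that is polynomial in $K$.
3. With no assumption on the optimum, we obtain relative error $\epsilon$ in $K^{O(1/\epsilon)}$ times polynomial time, and additive error $\epsilon$ in $2^{O(1/\epsilon)}$ passes. Under Gap-ETH, both exponents are optimal up to constants.

Section 2 fixes notation and Section 3 reviews earlier work. The lower bounds are in Section 4. Section 5 builds the weak coreset, Section 6 derives the algorithms, and Section 7 concludes.

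## 2 Background

A weighted dataset is a distribution $D$ on $X\times[K]$, given as a table of rationals. Here $|X|=n$, and every point has positive mass. Let $\eta_c(x)=\Pr(y=c\mid x)$ and $\pi_c=\Pr(y=c)$. A *pass* means $O(nK)$ arithmetic operations.

A *query* is a possibly randomized classifier $q$, which predicts $c$ at $x$ with probability $q_c(x)$. Its prediction histogram and its accuracy are
$$p(q)=\mathbb E\,q(x),\qquad acc(q)=\mathbb E\langle\eta(x),q(x)\rangle=1-err(q).$$
With $\|\cdot\|$ the Euclidean norm, put
$$N(q)=acc(q)-\langle\pi,p(q)\rangle,\qquad G(q)=1-\|p(q)\|^2,\qquad G_\pi=1-\|\pi\|^2 .$$
The multiclass MCC is
$$MCC(q)=\frac{N(q)}{\sqrt{G_\pi\,G(q)}},$$
and is $0$ if the denominator vanishes. For $K=2$ this is the usual MCC. We write $OPT$ for its supremum over all queries.

Our algorithms output deterministic queries of the form
$$q_{\lambda,z}(x)=\arg\max_c\ \big(\eta_c(x)+\lambda z_c-\pi_c\big),\qquad \lambda\ge0,\ z\in\mathbb R^K,$$
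with ties broken towards the smallest index.

**Definition 2.1 (Weak coreset).** Fix an offset $v\in\mathbb R^K$ and a multiplier $\lambda$. A weighted list of labels with histogram $\omega\in\mathbb R^K$ is a *weak $\epsilon$-coreset* if $MCC(q_{\lambda,v+\omega})\ge(1-\epsilon)OPT$.

Such a coreset only has to lead to a near-optimal query. It stands in for the quadratic term of the score, while the linear terms still use the full data.

**Lemma 2.1.** *Let $q$ be any query.*

*(a) $N(q)\le\min\{G_\pi,G(q)\}$. If $MCC(q)\ge\gamma>0$, then $N(q)\ge\gamma^2\max\{G_\pi,G(q)\}$.*

*(b) $|p_c(q)-\pi_c|\le err(q)$ for all $c$. If $MCC(q)\ge1/\sqrt2$, then $err(q)\le(MCC(q)^{-2}-1)N(q)$.*

*Proof.* We drop the argument $q$. Let $tp_c,fp_c,fn_c$ be the true positive, false positive and false negative masses of class $c$.

(a) We have $N=\sum_c(tp_c-\pi_cp_c)$. Since $tp_c\le\min\{\pi_c,p_c\}$, each term is at most both $\pi_c(1-\pi_c)$ and $p_c(1-p_c)$. Summing gives the first claim. For the second, $MCC^2=(N/G_\pi)(N/G)$, and both factors lie in $(0,1]$.

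(b) We have $p-\pi=fp-fn$, where $fp$ and $fn$ are nonnegative vectors that each sum to $err$. This gives the first claim, and also $\|p-\pi\|^2\le2\,err^2$. Hence
$$2\,err\cdot acc\le 2\,err-\|p-\pi\|^2=G_\pi+G-2N\le N(MCC^{-2}-1).$$
The last step is equivalent to $(G_\pi/N-1)(G/N-1)\ge0$. Since $acc\ge N$ and $MCC^{-2}\le2$, we get $err\le1/2$. So $2\,acc\ge1$, and the claim follows. ∎

## 3 Related Work

Narasimhan, Vaish, and Agarwal (2014) proved that threshold search is consistent for a family of binary measures, and Boughorbel, Jarray, and El-Anbari (2017) treated binary MCC. Parambath, Usunier, and Grandvalet (2014) reduced F-measures to cost-sensitive classification through a grid over one parameter. Our search over $\lambda$ follows this parametric approach, which goes back to Dinkelbach (1967).

Ramaswamy, Narasimhan, and Agarwal (2015) showed, under regularity assumptions, that an optimal multiclass classifier is cost-sensitive, with costs given by the gradient of the measure at the optimum. The form of $q_{\lambda,z}$ is an instance of this. For general measures they find the costs by brute force. The gradient of MCC has about $K$ free parameters, so this search is exponential in $K$. Their efficient algorithm, and those of Narasimhan et al. (2022), need a concave measure or a ratio of linear functions. More recently, Mohri and Zhong (2026) studied linear-fractional multi-label measures, and Tu, Fan, and Wu (2026) optimized binary MCC over decision trees by integer programming.

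Malaviya, Dasgupta, and Chhaya (2024) introduced weak coresets for non-decomposable measures. They bound the sample size needed to preserve binary scores, and do not address the complexity of optimization. From them we take stratified uniform sampling, and our restriction to good queries resembles theirs.

Enumerating sparse approximations of an unknown vector is a known route to approximation schemes (Inaba, Katoh, and Imai 1994; Lipton, Markakis, and Mehta 2003; Barman 2015). Feldman, Monemizadeh, and Sohler (2007) used weak coresets in this way for $k$-means. This technique underlies our $K^{O(1/\epsilon)}$ bound. Removing $K$ and obtaining the right dependence on $\gamma$ need the structure proved in Section 5. Our lower bound groups clauses into blocks, as is standard in Gap-ETH reductions to coverage problems (see Manurangsi 2020).

## 4 Lower Bounds

Consider 3-CNF formulas with $m$ clauses, in which each variable occurs at most $B$ times. The *gap problem* is to distinguish satisfiable formulas (YES) from formulas in which every assignment violates at least $\delta_0m$ clauses (NO). For suitable constants $B$ and $\delta_0>0$, it is NP-hard (Papadimitriou and Yannakakis 1991; Arora et al. 1998).

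We use randomized Gap-ETH (Dinur 2016; Manurangsi and Raghavendra 2017) in its bounded-occurrence form. It states that, for some constants $B,\delta_0,\alpha>0$, no randomized algorithm solves the gap problem in time $O(2^{\alpha m})$.

**Theorem 4.1.** *Maximizing MCC is NP-hard, and it has no fully polynomial approximation scheme unless P = NP. Under Gap-ETH, there is an absolute constant $\kappa>0$ such that no randomized algorithm achieves any of the following on inputs of length $L$.*

*(a) For some fixed $\gamma\in(0,1)$: score $(1-\epsilon)OPT$ in time $T(\gamma,\epsilon)^\kappa\,\mathrm{poly}(L)$, whenever $OPT\ge\gamma$ and $\epsilon\le(1-\gamma)^2$.*

*(b) For some fixed $\epsilon<\kappa$: score $(1-\epsilon)OPT$ in time $O(L^{\kappa/\epsilon})$.*

*(c) For all $\epsilon>0$: score $OPT-\epsilon$ in time $2^{\kappa/\epsilon}\,\mathrm{poly}(L)$.*

*All of this holds even when the classes are perfectly balanced.*

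At equal accuracy on balanced classes, MCC prefers predictions that concentrate on few classes. We use this preference to encode exact cover.

### 4.1 A covering problem with a gap

Pad the formula with clauses on fresh variables so that $m=kt$, where $t$ is chosen later. The padding will at most double $m$, so it at most halves $\delta_0$. Let $\delta=\delta_0/(112B)$.

**Lemma 4.2.** *In time $2^{O(t)}\mathrm{poly}(m)$, one can either certify that the formula is unsatisfiable, or build a set $U$ and $M\ge k$ subsets of it, called options, with these properties.*

- *Each option has $|U|/k$ elements, and each element lies in at most $2\cdot7^t$ options.*
- *In the YES case, some $k$ options partition $U$.*
- *In the NO case, any $k$ options cover at most $(1-\delta)|U|$ elements.*

*Proof.* Each clause has three variable occurrences. Order the occurrences of each variable cyclically, and let $o^-$ be the predecessor of $o$. Let $U$ consist of the clauses and of the pairs $(o,0),(o,1)$ for every occurrence $o$. Thus $|U|=7m$.

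Split the clauses into $k$ blocks of size $t$. Take a block, and an assignment of bits $a_o$ to its occurrences that satisfies its clauses. Form the set that contains these clauses and the pairs $(o,a_o)$ and $(o^-,1-a_o)$ for each occurrence $o$ in the block. Keep this set as an option if it has $7t$ distinct elements.

A block has at most $7^t$ options, and each element appears in the options of at most two blocks. A satisfying assignment gives one option per block, and these partition $U$. In particular, if some block has no option, the formula is unsatisfiable.

Now suppose that $k$ options leave $j$ elements uncovered. At most $j/t$ blocks have no chosen option. Replace the surplus options by options of these blocks. We then have one option per block and at most $8j$ uncovered elements.

This assigns a bit to every occurrence. If $a_o\ne a_{o^-}$, then $(o^-,a_o)$ is uncovered. So at most $8j$ variables receive inconsistent bits, and some assignment violates at most $8Bj$ clauses. In the NO case, this forces $j\ge\delta_0m/(16B)=\delta|U|$. ∎

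### 4.2 Lower bound for MCC

*Proof of Theorem 4.1.* Assume $k\ge16$. Let $\rho=1/(2\cdot7^t)$, and let $w$ be either $1$ or $\rho/8$. The first choice gives instances with a low optimum, and the second gives instances with a high optimum.

**The dataset.** There are $K=M/w$ classes, of which $M$ are the options. Each of the other classes has one *easy* point of mass $1/K$, which carries only that label. Each $e\in U$ is a *hard* point of mass $w/|U|$. If $e$ lies in $f(e)$ options, we set, for every option $A$,
$$\eta_A(e)=\rho\,\mathbf 1[e\in A]+\frac{1-\rho f(e)}{M}.$$
This is a distribution because $\rho f(e)\le1$. The mean of $f$ is $M/k$, so $\pi_A=w/M=1/K$. The classes are therefore balanced, and $N(q)=acc(q)-1/K$.

Call a prediction *valid* if it is the label of an easy point, or an option containing a hard point. If $q$ makes invalid predictions on easy mass $\theta_1$ and on hard mass $\theta_2$, then
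$$N(q)\le N_0-\theta_1-\rho\theta_2,\qquad N_0:=1-w+w\rho(1-1/k),$$
with equality when $\theta_1=\theta_2=0$. Put
$$G_0=1-\frac{1-w}{K}-\frac{w^2}{k},\qquad G_1=G_0+\frac{\delta^2w^2}{k}.$$
Since $1/K\le w/k$, we have $15/16\le G_0\le G_1\le1$.

**YES case.** Predicting according to the partition gives
$$OPT\ge N_0/\sqrt{G_\pi G_0}\ge N_0 .$$

**NO case.** We claim that every query with $N(q)>0$ satisfies
$$N(q)^2/G(q)\le N_0^2/G_1. \tag{1}$$
Let $\nu_c\le w/k$ be the mass validly predicted as $c$. Among the options, the $k$ largest values of $\nu_A$ have a sum $\Sigma\le(1-\delta)w$, and every other value is at most $(1-\delta)w/k$. Hence
$$\sum_A\nu_A^2\le\frac wk\Sigma+\frac{(1-\delta)w}{k}(w-\Sigma)\le(1-\delta^2)\frac{w^2}{k}.$$
The easy classes add at most $(1-w)/K$ to $\|\nu\|^2$. With $\theta=\theta_1+\theta_2$, we obtain
$$G(q)\ge1-\|\nu\|^2-\frac{2w\theta}{k}-\theta^2\ge G_1-\frac{2w\theta}{k}-\theta^2. \tag{2}$$
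Let $\ell=(\theta_1+\rho\theta_2)/N_0$. Then $N(q)\le(1-\ell)N_0$, so $\ell<1$. There are three cases.

- *Suppose $\ell\le1/4$.* If $w=1$, then $\theta\le\ell$. If $w=\rho/8$, then $\theta_1\le\ell$ and $\theta_2^2\le w\theta_2\le\ell/8$. For both choices, $w\theta\le\ell$ and $\theta^2\le2\ell^2+\ell/4\le3\ell/4$. By (2), $G(q)\ge G_1-7\ell/8\ge(1-\ell)G_1$, which gives (1).

- *Suppose $\ell>1/4$ and $w=\rho/8$.* Here $N_0\ge3/4$. By Lemma 2.1(a), $N(q)^2/G(q)\le N(q)\le\frac34N_0\le N_0^2$.

- *Suppose $\ell>1/4$ and $w=1$.* Put $a=1-1/k$, so that $N_0=\rho a$ and $\theta=\ell a$. Using $\|\nu\|^2\le(1-\theta)/k$ in (2) gives $G(q)\ge(a-\theta)(1+\theta)$. Since $N(q)\le\rho(a-\theta)$, we get $N(q)^2/G(q)\le\rho^2(a-\theta)\le\frac34\rho^2a\le N_0^2$.

As $G_1\le1$, this proves (1).

**Choice of parameters.** We have $G_0/G_1\le1-\delta^2w^2/k$. So an approximation with relative error at most
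$$\epsilon_0=\frac{\delta^2w^2}{3k}$$
solves the gap problem: run the algorithm for its allotted time, and accept if its output scores above $N_0/\sqrt{G_\pi G_1}$. Any promise on $OPT$ is needed only in the YES case.

With $t=w=1$, the instance has polynomial size, $1/\epsilon_0=O(m)$, and $N_0\ge1/28$. This proves the first sentence of the theorem. Taking additive error $\epsilon_0/28$ proves (c).

For (b), take $w=1$, $k=\lfloor\delta^2/(3\epsilon)\rfloor$ and $t=\lceil m/k\rceil$. Then $L=2^{O(t)}\mathrm{poly}(m)$, so $L^{\kappa/\epsilon}=2^{O(\kappa m)}\mathrm{poly}(m)$.

For (a), we choose the instance according to $\gamma$.

- If $\gamma\le1/28$, take $w=1$ and $t=\lfloor\log_7(1/(4\gamma))\rfloor$. Then $N_0\ge\rho/2\ge\gamma$.
- Otherwise, take $w=\rho/8$, with the smallest $t\ge1$ for which $w\le1-\gamma$. Then $N_0\ge1-w\ge\gamma$.

In both cases $1-\gamma\le112w$ and $\log\frac1{\gamma(1-\gamma)}=O(t)$. Therefore
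$$\log T(\gamma,\epsilon_0)=O(w^2t/\epsilon_0)=O(kt)=O(m),$$
with a constant that does not depend on $\gamma$. For fixed $\gamma$, the instance has size $\mathrm{poly}(m)$, and $\epsilon_0\le(1-\gamma)^2$ for large $m$. A small enough $\kappa$ now contradicts Gap-ETH. ∎

## 5 Weak coreset for queries with high MCC

We begin with the linearization that the construction relies on. For $\lambda>0$, let
$$\Phi_\lambda(q)=N(q)-\tfrac\lambda2G(q).$$

**Lemma 5.1.** *Let $q$ be any query.*

*(a) If $\Phi_\lambda(q)>0$, then $MCC(q)\ge\sqrt{2\lambda\Phi_\lambda(q)/G_\pi}$. Equality holds when $\lambda=N(q)/G(q)$.*

*(b) For every $z$, $\ \Phi_\lambda(q_{\lambda,z})\ge\Phi_\lambda(q)-\frac\lambda2\|p(q)-z\|^2$.*

*Proof.* (a) Here $N>0$, so $G$ and $G_\pi$ are positive by Lemma 2.1(a). By the AM–GM inequality, $N=\Phi_\lambda+\lambda G/2\ge\sqrt{2\lambda\Phi_\lambda G}$, with equality when $N=\lambda G$.

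(b) Expanding the square gives
$$\Phi_\lambda(q)-\tfrac\lambda2\|p(q)-z\|^2=\mathbb E\langle\eta(x)+\lambda z-\pi,\,q(x)\rangle-\tfrac\lambda2(1+\|z\|^2).$$
The query $q_{\lambda,z}$ maximizes the right side. At that query, the left side is at most $\Phi_\lambda(q_{\lambda,z})$. ∎

Taking $\lambda=N(q)/G(q)$ and $z=p(q)$ shows that every query with a positive score is matched or beaten by some $q_{\lambda,z}$. There are finitely many deterministic queries, so $OPT$ is attained.

**The construction.** Given $\gamma,\epsilon\in(0,1)$, put
$$\sigma=\min\{1,\,25(1-\gamma)\},\qquad s=\lceil12\sigma^2/\epsilon\rceil,\qquad\tau=\sigma/s,$$
$$\Lambda=\{\gamma^2(1+\epsilon/2)^i: i=0,1,\dots\}\cap(0,1].$$
If $\sigma<1$, call $x$ *sure of class $c$* when $\eta_c(x)\ge4/5$. If $\sigma=1$, no point is sure. The offset $v_c$ is the mass of the points that are sure of class $c$.

Let $c_{\max}$ maximize $\pi_c$, and let $c_\lambda$ maximize $\lambda v_c-\pi_c$. We sample from the stratum
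$$S=\{(x,y): x\text{ is not sure and }y\ne c_{\max}\}.$$
Draw $2s+1$ independent examples from $D$ conditioned on $S$, and draw none if $D(S)=0$. For unweighted data this is uniform sampling. The list $C$ consists of the sampled labels, together with $c_{\max}$ and $c_\lambda$.

A weighting of $C$ is *admissible* if its weights are nonnegative integer multiples of $\tau$ with sum at most $2s\tau$. There are at most $\binom{4s+3}{2s}\le2^{4s+3}$ admissible weightings.

**Theorem 5.2.** *Suppose $OPT\ge\gamma$. There is a $\lambda\in\Lambda$ such that, with probability at least*
$$P=\frac{\epsilon\gamma^2}{4}\left(\frac{\gamma^2\sigma}{2e^2}\right)^{2s},$$
*some admissible weighting of $C$ is a weak $\epsilon$-coreset with offset $v$ and multiplier $\lambda$.*

*Proof.* Let $q^*$ be optimal. Put $N^*=N(q^*)$ and $\lambda^*=N^*/G(q^*)$, so that $OPT^2=\lambda^*N^*/G_\pi$. By Lemma 2.1(a), $\lambda^*\in[\gamma^2,1]$.

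Choose $\lambda\in\Lambda$ with $\lambda\le\lambda^*\le(1+\epsilon/2)\lambda$, and write $\Phi=\Phi_\lambda$. Since $\Phi$ is convex in $q$, it has a deterministic maximizer $h$. This query satisfies $\Phi(h)\ge\Phi(q^*)\ge N^*/2$, so Lemma 5.1(a) gives
$$MCC(h)\ge\sqrt{\lambda/\lambda^*}\;OPT\ge\gamma^2. \tag{3}$$
Also, $\frac\lambda2G(h)\le N(h)\le OPT\sqrt{G_\pi G(h)}=\sqrt{\lambda^*N^*G(h)}$. Squaring gives
$$\lambda G(h)\le4(\lambda^*/\lambda)N^*\le6N^*. \tag{4}$$
Let $b=\lambda p(h)-\pi$. For any query $q$, with $\Delta=p(q)-p(h)$, we have the exact expansion
$$\Phi(q)-\Phi(h)=acc(q)-acc(h)+\langle b,\Delta\rangle+\tfrac\lambda2\|\Delta\|^2. \tag{5}$$
By the choice of $h$, this quantity is never positive.

**Step 1: the sure points are settled.** Suppose $\sigma<1$, so that $\beta:=1-\gamma<1/25$. By (3) and Lemma 2.1,
$$err(h)\le(\gamma^{-4}-1)N(h)\le5\beta\,G(h).$$
Since $b_c=\lambda(p_c(h)-\pi_c)-(1-\lambda)\pi_c$, any two coordinates of $b$ differ by at most
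$$2\,err(h)+1-\lambda\le12\beta<1/2.$$
Applying (5) to a change at a single point shows that $h(x)$ maximizes $\eta_c(x)+b_c$. At a sure point, the top probability exceeds all others by at least $3/5$. So $h$ predicts the sure class there.

At any other point, every query errs with probability at least $1/5$. Hence
$$\Pr(x\text{ is not sure})\le5\,err(h)\le\sigma G(h)\qquad\text{when }\sigma<1. \tag{6}$$

For either value of $\sigma$, define
$$u_c=\Pr(x\text{ is not sure},\,h(x)=c),\qquad r_c=\Pr(x\text{ is not sure},\,y=c).$$
Then $p(h)=v+u$, and both $\sum_cu_c$ and $D(S)$ are at most $\sigma$.

**Step 2: classes that are predicted often also occur often.** Let $d$ maximize $b_c$, and take any set $J$ of classes with $d\notin J$. Reassign to $d$ every point that is not sure and has $h(x)\in J$.

Accuracy falls by at most $\sum_{c\in J}r_c$. Moreover, $\langle b,\Delta\rangle=\sum_{c\in J}u_c(b_d-b_c)\ge0$ and $\|\Delta\|\ge\sum_{c\in J}u_c$. So (5) gives
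$$\Big(\sum_{c\in J}u_c\Big)^2\le\frac2\lambda\sum_{c\in J}r_c. \tag{7}$$

**Step 3: the exceptional class.** Inequality (7) says nothing about $d$, which may be too rare to sample. If $r_d\le\epsilon N^*/4$ and $d\ne c_\lambda$, obtain $h'$ from $h$ by reassigning to $c_\lambda$ every point that is not sure and has $h(x)=d$. Otherwise let $h'=h$.

If the reassignment takes place, the definition of $c_\lambda$ gives $b_{c_\lambda}-b_d\ge-\lambda u_d$. So $\langle b,\Delta\rangle\ge-\lambda u_d^2$, while $\frac\lambda2\|\Delta\|^2=\lambda u_d^2$. Accuracy falls by at most $r_d$. In either case, (5) yields
$$\Phi(h')\ge N^*/2-\epsilon N^*/4. \tag{8}$$
Write $p(h')=v+u'$. The vectors $u'$ and $u$ have the same sum, and they agree outside $\{d,c_\lambda\}$.

**Step 4: rounding.** Let $\omega_c$ be a multiple of $\tau$ nearest to $u'_c$. Then $\omega_c=0$ if $u'_c<\tau/2$, and $\omega_c\le2u'_c$ always. In particular, $\sum_c\omega_c\le2\sigma=2s\tau$. We claim that
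$$\|u'-\omega\|^2\le\sigma^2G(h)/s. \tag{9}$$

If $\sigma<1$, then $(u'_c-\omega_c)^2\le\tau u'_c/2$, and (9) follows from (6).

If $\sigma=1$, then $u'=p(h')$, and both $0$ and $1$ are multiples of $\tau$. Therefore
$$(u'_c-\omega_c)^2\le\tfrac\tau2\min\{u'_c,1-u'_c\}\le\tau u'_c(1-u'_c).$$
The right sides sum to $\tau G(h')$. Merging two predicted classes cannot increase $G$, so (9) holds again.

Now apply Lemma 5.1(b) with $q=h'$ and $z=v+\omega$. By (4), (8) and (9),
$$\Phi(q_{\lambda,z})\ge\frac{N^*}2-\frac{\epsilon N^*}4-\frac{3\sigma^2N^*}{s}\ge(1-\epsilon)\frac{N^*}2 .$$
Lemma 5.1(a) then gives
$$MCC(q_{\lambda,z})\ge\sqrt{\frac{1-\epsilon}{1+\epsilon/2}}\;OPT\ge(1-\epsilon)OPT.$$
It remains to show that $C$ contains the support of $\omega$ with probability at least $P$.

**Step 5: sampling.** Let $H$ be the set of classes $c\notin\{d,c_{\max},c_\lambda\}$ with $u_c\ge\tau/2$. Then $j:=|H|\le2s$. List $H$ as $c_1,\dots,c_j$ in nondecreasing order of $r_c$.

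Applying (7) to $J=\{c_1,\dots,c_i\}$ gives $(i\tau/2)^2\le2i\,r_{c_i}/\lambda$. So a draw from $S$ has label $c_i$ with probability
$$\frac{r_{c_i}}{D(S)}\ge\frac{\lambda i\tau^2}{8\sigma}=\frac{\lambda\sigma i}{8s^2}.$$
Using $j!\ge(2s)^je^{-2s}$, the first $j$ draws list $H$ in some order with probability at least
$$(j!)^2\Big(\frac{\lambda\sigma}{8s^2}\Big)^j\ge e^{-4s}\Big(\frac{\lambda\sigma}2\Big)^j\ge\Big(\frac{\gamma^2\sigma}{2e^2}\Big)^{2s}.$$

The labels $c_{\max}$ and $c_\lambda$ always belong to $C$. The only other label that can lie in the support of $\omega$ is $d$. By Step 3, we need to draw it only if $d\ne c_{\max}$ and $r_d>\epsilon N^*/4$. By Lemma 2.1(a),
$$D(S)\le1-\pi_{c_{\max}}\le G_\pi\le N^*/\gamma^2 .$$
So in this case the last draw has label $d$ with probability at least $\epsilon\gamma^2/4$, independently of the earlier draws. ∎

## 6 Approximation schemes for MCC

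The three parts of the next theorem match the three parts of Theorem 4.1.

**Theorem 6.1.**

*(a) If $OPT\ge\gamma$ and $\epsilon\le(1-\gamma)^2$, a query with score at least $(1-\epsilon)OPT$ can be found in $T(\gamma,\epsilon)^{O(1)}$ passes, with probability at least $0.99$.*

*(b) On every input of length $L$, such a query can be found deterministically in time $K^{O(1/\epsilon)}\mathrm{poly}(L)$.*

*(c) On every input, a query with score at least $OPT-\epsilon$ can be found in $2^{O(1/\epsilon)}$ passes, with probability at least $0.99$.*

*Proof.* (a) For each $\lambda\in\Lambda$, draw $\lceil5/P\rceil$ independent lists $C$. For each admissible weighting of each list, evaluate $q_{\lambda,v+\omega}$ in one pass. Return the best query found. By Theorem 5.2, the failure probability is at most $e^{-5}<0.01$.

The number of passes is $O(|\Lambda|\,2^{4s}/P)$, and $|\Lambda|=O(1+\epsilon^{-1}\log(1/\gamma))$. We also have
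$$s=\Theta\big((1-\gamma)^2/\epsilon\big),\qquad\sigma\ge1-\gamma,\qquad1/\epsilon\le s/(1-\gamma)^2,\qquad\gamma(1-\gamma)\le1/4.$$
So each factor is at most $(\gamma(1-\gamma))^{-O(s)}=T(\gamma,\epsilon)^{O(1)}$.

(b) The query $q_{0,0}$ maximizes $N$. If $N(q_{0,0})=0$, then $OPT=0$ and this query is optimal. Otherwise put $\gamma=\min\{1/2,N(q_{0,0})\}\le OPT$. Then $\sigma=1$, $v=0$ and $|\Lambda|\le\mathrm{poly}(L)/\epsilon$.

Try every $\lambda\in\Lambda$, and every vector $\omega$ of nonnegative multiples of $\tau$ with sum at most $2s\tau$. There are at most $(K+1)^{2s}$ such vectors. By Step 4 in the proof of Theorem 5.2, one of the pairs succeeds.

(c) For $i=1,\dots,\lceil\log_2(1/\epsilon)\rceil$, run (a) with $\gamma_i=2^{-i}$ and $\epsilon_i=\min\{1/4,\epsilon/(2\gamma_i)\}$. Return the best among these outputs and a constant query.

If $OPT<\epsilon$, the constant query suffices. Otherwise $\gamma_i\le OPT\le2\gamma_i$ for some $i$, and that run loses at most $\epsilon$. Finally,
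$$\log T(\gamma_i,\epsilon_i)\le(4+2\gamma_i/\epsilon)\log(2/\gamma_i)=O(1/\epsilon).\qquad∎$$

The guarantee extends to learning, where the domain is arbitrary and the class probabilities are only estimated.

**Theorem 6.2.** *Let $D$ be any distribution on labeled examples with $OPT\ge\gamma$, and let $\epsilon\le(1-\gamma)^2$. Put $\zeta=\epsilon\gamma^2G_\pi/C_0$, where $C_0$ is a large absolute constant. Suppose we are given probability estimates $\hat\eta$ with $\mathbb E\|\hat\eta(x)-\eta(x)\|_1\le\zeta$. From $\mathrm{poly}(K,1/\zeta)$ unlabeled points, and with $T(\gamma,\epsilon)^{O(1)}\mathrm{poly}(K,1/\zeta)$ arithmetic operations, one can compute $b\in\mathbb R^K$ such that, with probability at least $0.98$, the classifier $\arg\max_c(\hat\eta_c(x)+b_c)$ has MCC at least $(1-\epsilon)OPT$ under $D$.*

We prove this in the appendix.

## 7 Conclusion

Under Gap-ETH, maximizing multiclass MCC to relative error $\epsilon$, on instances with optimum at least $\gamma$, takes time $T(\gamma,\epsilon)^{\Theta(1)}$ up to a polynomial in the input size. Stratified uniform sampling attains this bound for any number of classes and any imbalance. Our results are theoretical. The constants in the exponents are large, and we have not run experiments. It remains to find the sharp constant, and to see whether a few sampled lists already suffice on real data.

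## References

Arora, S.; Lund, C.; Motwani, R.; Sudan, M.; and Szegedy, M. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3).

Barman, S. 2015. Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In *STOC*.

Boughorbel, S.; Jarray, F.; and El-Anbari, M. 2017. Optimal classifier for imbalanced data using Matthews Correlation Coefficient metric. *PLoS ONE*, 12(6).

Dinkelbach, W. 1967. On nonlinear fractional programming. *Management Science*, 13(7).

Dinur, I. 2016. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128.

Feldman, D.; Monemizadeh, M.; and Sohler, C. 2007. A PTAS for k-means clustering based on weak coresets. In *SoCG*.

Gorodkin, J. 2004. Comparing two K-category assignments by a K-category correlation coefficient. *Computational Biology and Chemistry*, 28.

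Inaba, M.; Katoh, N.; and Imai, H. 1994. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *SoCG*.

Lipton, R. J.; Markakis, E.; and Mehta, A. 2003. Playing large games using simple strategies. In *EC*.

Malaviya, J.; Dasgupta, A.; and Chhaya, R. 2024. Simple weak coresets for non-decomposable classification measures. In *AAAI*. arXiv:2312.09885.

Manurangsi, P. 2020. Tight running time lower bounds for strong inapproximability of maximum k-coverage, unique set cover and related problems (via t-wise agreement testing theorem). In *SODA*.

Manurangsi, P.; and Raghavendra, P. 2017. A birthday repetition theorem and complexity of approximating dense CSPs. In *ICALP*.

Mohri, M.; and Zhong, Y. 2026. Principled algorithms for optimizing generalized metrics in multi-label learning. arXiv:2605.28767.

Narasimhan, H.; Ramaswamy, H. G.; Tavker, S. K.; Khurana, D.; Netrapalli, P.; and Agarwal, S. 2022. Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695.

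Narasimhan, H.; Vaish, R.; and Agarwal, S. 2014. On the statistical consistency of plug-in classifiers for non-decomposable performance measures. In *NeurIPS*.

Papadimitriou, C. H.; and Yannakakis, M. 1991. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43(3).

Parambath, S. P.; Usunier, N.; and Grandvalet, Y. 2014. Optimizing F-measures by cost-sensitive classification. In *NeurIPS*.

Ramaswamy, H. G.; Narasimhan, H.; and Agarwal, S. 2015. Consistent classification algorithms for multi-class non-decomposable performance metrics. arXiv:1501.00287.

Tu, J.; Fan, W.; and Wu, Z. 2026. Generalized optimal classification trees: A mixed-integer programming approach. arXiv:2602.02173.

Vapnik, V. N.; and Chervonenkis, A. Ya. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2).

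## Appendix: Learning with estimated probabilities

*Proof of Theorem 6.2.* Let $\hat D$ have the same marginal on points as $D$, with labels drawn from $\hat\eta$. Draw $n$ unlabeled points, and let $\tilde D$ be uniform on them, again with label probabilities $\hat\eta$. Let $\hat Q$ be the family of queries $\arg\max_c(\hat\eta_c(x)+b_c)$ for $b\in\mathbb R^K$.

Run Theorem 6.1(a) on $\tilde D$ with parameters $\gamma'=(1-\epsilon/4)\gamma$ and $\epsilon/4$. Its output lies in $\hat Q$. Since $\gamma'\ge3\gamma/4$ and $1-\gamma\le1-\gamma'\le\frac54(1-\gamma)$, we have $T(\gamma',\epsilon/4)=T(\gamma,\epsilon)^{O(1)}$.

**Confusion matrices.** For any query, the confusion matrices under $D$ and $\hat D$ differ by at most $\zeta$ in entrywise $\ell_1$ norm.

On $2n$ points, a query in $\hat Q$ is determined by the signs of at most $2nK^2$ affine functions of $b\in\mathbb R^K$. So $\hat Q$ induces $(nK)^{O(K)}$ labelings. We apply the symmetrization argument of Vapnik and Chervonenkis (1971), together with Hoeffding's inequality, to the functions $\hat\eta_i(x)\mathbf 1[q(x)=j]$. It shows that some entry, for some $q\in\hat Q$, differs by more than $\zeta/K^2$ between $\hat D$ and $\tilde D$ with probability at most
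$$(nK)^{O(K)}\exp\big(-\Omega(n\zeta^2/K^4)\big).$$
For a suitable $n=\mathrm{poly}(K,1/\zeta)$, this is at most $0.01$. Assume that no such deviation occurs.

**Stability.** The quantities $N(q)$, $G(q)$ and $G_\pi$ are $O(1)$-Lipschitz functions of the confusion matrix in $\ell_1$ norm. Suppose a query scores at least $\gamma/2$ under one of the three distributions. By Lemma 2.1(a), all three quantities are then $\Omega(\gamma^2G_\pi)$ under that distribution. So for large $C_0$, a change of $\zeta$ in its confusion matrix changes its MCC by a factor within $1\pm\epsilon/20$.

**Conclusion.** Stability gives $OPT(\hat D)\ge(1-\epsilon/20)OPT$. Lemma 5.1 does not use finiteness of the domain, so $OPT(\hat D)$ is also the supremum over $\hat Q$. A second application of stability gives
$$OPT(\tilde D)\ge(1-\epsilon/20)^2OPT\ge\gamma'.$$
With probability at least $0.99$, the output scores at least $(1-\epsilon/4)OPT(\tilde D)$ under $\tilde D$. Passing back to $\hat D$ and then to $D$, its score is at least
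$$(1-\epsilon/20)^4(1-\epsilon/4)\,OPT\ge(1-9\epsilon/20)\,OPT\ge(1-\epsilon)OPT.$$
Every score in this chain exceeds $\gamma/2$, so stability applies at each step. ∎
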